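\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Fixed-Time ISS from Extinction-Based Lyapunov Functions:\\ A Telescoping Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Rubaiyat and Poveda that a discrete-time system with an extinction-based Lyapunov function is fixed-time input-to-state stable (FxT-ISS). The proof is one telescoping sum over the iterates of the unperturbed comparison map. It covers the transient and the steady state together, under the original hypotheses and with the original settling time. The same sum proves their small-gain theorem. With a possibly longer settling time, it also bounds the Lyapunov function linearly in the most recent input terms of the dissipation inequality.
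\end{abstract}

\section{INTRODUCTION}
Input-to-state stability (ISS) of a discrete-time system \cite{JW} requires the influence of the initial condition to fade as time grows. \emph{Fixed-time} (FxT) stability requires it to disappear after a time that is the same for all initial conditions. The notion comes from continuous-time control \cite{APA,Pol}. In discrete time, Lyapunov conditions for it were given in \cite{LH,TM}. For systems with inputs, finite-time ISS was studied in \cite{Mo}, and fixed-time estimates over a finite window of inputs were obtained for linear systems in \cite{MM}. Recently, Rubaiyat and Poveda \cite{RP1} introduced \emph{extinction-based} Lyapunov functions, whose scalar comparison map $h$ vanishes after $M$ iterations. They proved that such a function certifies fixed-time ISS (FxT-ISS), and deduced a small-gain theorem.

We know of two proofs of their Lyapunov theorem. Both treat the times $k\geq M$ by iterating a perturbed map $T_r=h+\rho(r)$ and showing that $\sup_sT_r^M(s)\to0$ as $r\to0$. Both then use a second argument for $k<M$. In \cite{RP1}, it is an induction on $\sup_s[T_r^j(s)-h^j(s)]$ with nested moduli of continuity. In \cite[Prop.~2 and Thm.~1]{RP2}, it is a geometric decay estimate, derived from a characterization of the extinction property. In each case, $\mathcal K_\infty$ majorants are then chosen and the two estimates are joined.

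In this paper, we replace the two arguments by one, in which no perturbed map is iterated. Let $v_i$ be the Lyapunov value at time $i$, and view $h^{k-i}(v_i)$ as the bound on $v_k$ that would hold if the input were switched off at time $i$. Each input raises this bound by a controlled amount, and the bound is zero when $i\leq k-M$. Summing at most $M$ increments proves the theorem. The same sum allows the input to enter non-additively, so it also gives the small-gain theorem. The device is classical in the error analysis of one-step integrators, where it is called Lady Windermere's fan \cite[Secs.~I.7 and II.3]{HNW}. The two stability theorems are due to \cite{RP1}. Our contribution is the shorter proof, together with the estimates \eqref{eq:main} and \eqref{eq:linear}.

\section{PRELIMINARIES}
\subsection{Notation}
The Euclidean norm is $|\cdot|$, the distance to a nonempty closed set $\mathcal A$ is $|\cdot|_{\mathcal A}$, and $[r]_+:=\max\{r,0\}$. The $k$-th iterate of a map $h$ is $h^k$, with $h^0=\operatorname{id}$. Among the continuous maps $\mathbb R_{\geq0}\to\mathbb R_{\geq0}$ that vanish at zero, $\mathcal{PD}$ consists of those that are positive elsewhere, $\mathcal K$ of the strictly increasing ones, and $\mathcal K_\infty$ of the unbounded members of $\mathcal K$. A function $\beta:\mathbb R_{\geq0}\times\mathbb Z_{\geq0}\to\mathbb R_{\geq0}$ is in $\mathcal{KL}_{\mathrm{FxT}}$, with \emph{horizon} $M\in\mathbb Z_{\geq1}$, if it is nonincreasing in its second argument, $\beta(\cdot,k)\in\mathcal K$ for $k<M$, and $\beta(\cdot,k)\equiv0$ for $k\geq M$. We use the elementary fact that maximizing a jointly continuous function over a fixed compact set gives a continuous function of the remaining variable.

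\subsection{The Fixed-Time Extinction Property}
For $M\in\mathbb Z_{\geq1}$, let $\mathcal N^M$ be the set of continuous nondecreasing maps $h:\mathbb R_{\geq0}\to\mathbb R_{\geq0}$ with $h^M\equiv0$. Every such map satisfies
\begin{equation}\label{eq:basic}
\sup h<\infty,\qquad h(s)<s\quad\text{for all }s>0.
\end{equation}
Indeed, an unbounded $h$ would tend to infinity, and so would $h^M$. Likewise, $h(s)\geq s>0$ would give $h^M(s)\geq s$. By continuity, $h(0)=0$.

\begin{definition}[{\cite[Def.~1]{RP1}}]
For $\psi\in\mathcal{PD}$, let
\[
h_\psi(s):=\max_{0\leq r\leq s}[r-\psi(r)]_+ .
\]
We write $\psi\in\mathcal E^M_{\mathrm{FxT}}$ if $h_\psi^M\equiv0$. \QEDB
\end{definition}

The map $h_\psi$ is nondecreasing. Writing $r=\lambda s$ with $\lambda\in[0,1]$ shows that it is continuous. Thus, $\psi\in\mathcal E^M_{\mathrm{FxT}}$ means that $h_\psi\in\mathcal N^M$.

The next lemma is not used for Theorem~\ref{thm:lyap}. It is a variant of \cite[Lemma~1]{RP1}, and it is proved with the other results in Section~\ref{sec:proofs}.

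\begin{lemma}\label{lem:shift}
For a continuous nondecreasing map $h:\mathbb R_{\geq0}\to\mathbb R_{\geq0}$, the following are equivalent:

(a) $h\in\mathcal N^M$ for some $M$;

(b) $h$ is bounded, vanishes near zero, and satisfies $h(s)<s$ for all $s>0$;

(c) there are $\delta>0$ and $H\geq0$ such that
\begin{equation}\label{eq:shift}
h(s)\leq p(s):=\min\{H,[s-\delta]_+\},\qquad s\geq0.
\end{equation}
In (c), both $h$ and $p$ belong to $\mathcal N^N$ with $N:=1+\lceil H/\delta\rceil$. \QEDB
\end{lemma}

\section{A TELESCOPING ESTIMATE FOR EXTINCTION-BASED LYAPUNOV FUNCTIONS}
Let $\mathcal A\subset\mathbb R^n$ be nonempty and closed, and consider
\begin{equation}\label{eq:sys}
x^+=g(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m.
\end{equation}
No regularity of $g$ is required. For an input sequence $u$, let $U_k:=\max_{0\leq i<k}|u(i)|$, with $U_0:=0$. The next two definitions are those of \cite{RP1}.

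\begin{definition}
The set $\mathcal A$ is \emph{FxT-ISS} for \eqref{eq:sys} if there are $\beta\in\mathcal{KL}_{\mathrm{FxT}}$ and $\gamma\in\mathcal K$ such that every solution with bounded input obeys
\begin{equation}\label{eq:iss}
|x(k)|_{\mathcal A}\leq\max\{\beta(|x(0)|_{\mathcal A},k),\gamma(U_k)\},\quad k\geq0.
\end{equation}
We add ``with horizon $M$'' if $\beta$ has horizon $M$. \QEDB
\end{definition}

\begin{definition}\label{def:lyap}
An \emph{extinction-based FxT-ISS Lyapunov function} is a continuous $V:\mathbb R^n\to\mathbb R_{\geq0}$ such that, for some $\alpha_1,\alpha_2,\rho\in\mathcal K_\infty$, some $\psi\in\mathcal E^M_{\mathrm{FxT}}$, and all $(x,u)$,
\begin{subequations}
\begin{gather}
\alpha_1(|x|_{\mathcal A})\leq V(x)\leq\alpha_2(|x|_{\mathcal A}),\label{eq:bounds}\\
V(x^+)-V(x)\leq-\min\{\psi(V(x)),V(x)\}+\rho(|u|).\label{eq:diss}
\end{gather}
\end{subequations}
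\end{definition}

\subsection{Sufficient Lyapunov-based Conditions}
All our stability results follow from the next proposition. The case to keep in mind is $\Phi(t,r)=t+\rho(r)$.

\begin{proposition}\label{prop:tel}
Let $h\in\mathcal N^M$. Let $\Phi:\mathbb R_{\geq0}^2\to\mathbb R_{\geq0}$ be continuous and nondecreasing in its second argument, with $\Phi(t,0)=t$ for all $t$. Suppose that $V:\mathbb R^n\to\mathbb R_{\geq0}$ satisfies \eqref{eq:bounds} with $\alpha_1,\alpha_2\in\mathcal K_\infty$, and that
\begin{equation}\label{eq:step}
V(x^+)\leq\Phi\big(h(V(x)),|u|\big)\qquad\text{for all }(x,u).
\end{equation}
Define
\begin{equation}\label{eq:omega}
\omega(r):=\max_{0\leq j<M}\ \max_{0\leq t\leq\sup h}\big[h^j(\Phi(t,r))-h^j(t)\big].
\end{equation}
Then every solution of \eqref{eq:sys} satisfies, for all $k\geq0$,
\begin{equation}\label{eq:main}
V(x(k))\leq h^k\big(V(x(0))\big)+\sum_{i=[k-M]_+}^{k-1}\omega(|u(i)|),
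\end{equation}
and $\mathcal A$ is FxT-ISS with horizon $M$. \QEDB
\end{proposition}

The additive case is the first main theorem of \cite{RP1}.

\begin{theorem}[{\cite[Thm.~1]{RP1}}]\label{thm:lyap}
If \eqref{eq:sys} has an extinction-based FxT-ISS Lyapunov function relative to $\mathcal A$, with $\psi\in\mathcal E^M_{\mathrm{FxT}}$, then $\mathcal A$ is FxT-ISS with horizon $M$. \QEDB
\end{theorem}

If a longer horizon is acceptable, the gain $\omega$ can be replaced by $\rho$ itself.

\begin{proposition}\label{prop:linear}
Let $V,\psi,\rho$ be as in Definition~\ref{def:lyap}, and let $p$ and $N$ be given by Lemma~\ref{lem:shift} for $h=h_\psi$. Then every solution of \eqref{eq:sys} satisfies, for all $k\geq0$,
\begin{equation}\label{eq:linear}
V(x(k))\leq p^k\big(V(x(0))\big)+\sum_{i=[k-N]_+}^{k-1}\rho(|u(i)|),
\end{equation}
where the first term is zero for $k\geq N$. \QEDB
\end{proposition}

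\begin{remark}
A bound on $V(x(k))$ for $k\geq M$ by some $\mathcal K_\infty$ function of the largest of the last $M$ inputs is already in \cite[Prop.~2]{RP2}. Disturbances are also summed along a nonexpansive map in \cite[Ex.~3]{RP2}, for min-consensus. Proposition~\ref{prop:linear} rests on the observation that every extinction-based Lyapunov function has a nonexpansive comparison map, namely $p$. This map is a finite-capacity version of the service step in Lindley's queueing recursion \cite{Lin}. \QEDB
\end{remark}

\subsection{Examples}
\subsubsection{Two-power dissipation}
Let $\psi\in\mathcal{PD}$ satisfy $\psi(s)\geq\max\{cs^\mu,ds^\nu\}$, where $c,d>0$ and $0<\mu<1<\nu$, as do the two-power functions of \cite{LH,TM}. Set $\delta:=c^{1/(1-\mu)}$ and $H:=d^{-1/(\nu-1)}$. Then $\psi(s)\geq s$ if $s\leq\delta$ or $s\geq H$, and $\psi(s)\geq\delta$ if $s\geq\delta$. Hence $[s-\psi(s)]_+\leq p(s)$ for all $s$, and so $h_\psi\leq p$. Therefore \eqref{eq:diss} implies \eqref{eq:linear} with
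\[
N=1+\big\lceil c^{-1/(1-\mu)}d^{-1/(\nu-1)}\big\rceil .
\]

\subsubsection{A linear gain may need a longer horizon}
Let $h(s):=\min\{1,\sqrt{[s-1]_+}\}$, and consider the scalar system $x^+=h(|x|)+u$ with $\mathcal A=\{0\}$. Definition~\ref{def:lyap} holds with $V(x)=|x|$, $\psi=\operatorname{id}-h$, $\rho=\operatorname{id}$, and $M=2$. For $\Phi(t,r)=t+r$ and $0\leq r\leq1$, formula \eqref{eq:omega} gives $\omega(r)=\sqrt r$. The data $x(0)=2$, $u(0)=r$, $u(1)=0$ yield $x(2)=\sqrt r$. Thus \eqref{eq:main} holds with equality at $k=2$, and no bound linear in the input holds at that time. On the other hand, $\sqrt t\leq t+1/4$ gives \eqref{eq:shift} with $\delta=3/4$ and $H=1$. So $N=3$, and for $k\geq3$,
\[
|x(k)|\leq|u(k-1)|+|u(k-2)|+|u(k-3)|.
\]

\section{THE EXTINCTION-BASED SMALL-GAIN THEOREM}
We now turn to the interconnection
\begin{equation}\label{eq:inter}
x_1^+=g_1(x_1,x_2,u_1),\qquad x_2^+=g_2(x_2,x_1,u_2),
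\end{equation}
with state $x=(x_1,x_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ and input $u=(u_1,u_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$.

\subsection{Main Assumptions and Result}
The hypotheses are those of \cite[Thm.~2]{RP1}, with $V_i(x_i)$ added to both sides of the dissipation inequality. They are imposed for $(i,j)=(1,2)$ and $(i,j)=(2,1)$.

\begin{assumption}\label{ass:sub}
There are a continuous $V_i:\mathbb R^{n_i}\to\mathbb R_{\geq0}$, functions $\underline\alpha_i,\overline\alpha_i,\sigma_i,\chi_i\in\mathcal K_\infty$ and $\psi_i\in\mathcal E^{M_i}_{\mathrm{FxT}}$, and a continuous nondecreasing $\gamma_{ij}:\mathbb R_{\geq0}\to\mathbb R_{\geq0}$ with $\gamma_{ij}(0)=0$, such that, for all $(x,u)$, we have $\underline\alpha_i(|x_i|)\leq V_i(x_i)\leq\overline\alpha_i(|x_i|)$ and
\begin{align}
V_i(x_i^+)\leq{}&\max\big\{[V_i(x_i)-\psi_i(V_i(x_i))]_+,\gamma_{ij}(V_j(x_j))\big\}\notag\\
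&+\chi_i(|u_i|).\label{eq:sub}
\end{align}
\end{assumption}

\begin{assumption}\label{ass:gain}
The map $b_{ij}:=\sigma_i^{-1}\circ\gamma_{ij}\circ\sigma_j$ is bounded, vanishes near zero, and satisfies $b_{ij}(s)<s$ for all $s>0$. \QEDB
\end{assumption}

\begin{theorem}[{\cite[Thm.~2]{RP1}}]\label{thm:sg}
Under Assumptions~\ref{ass:sub} and~\ref{ass:gain}, the set $\mathcal A=\{0\}$ is FxT-ISS for \eqref{eq:inter}. \QEDB
\end{theorem}

\begin{remark}
Our proof keeps from \cite{RP1} the composite function $W$, whose max form goes back to \cite{JMW}, and the combined map that we call $F$. In \cite{RP1}, $W$ is first brought into the form of Definition~\ref{def:lyap}, using a new dissipation function and input gains defined by a maximum similar to \eqref{eq:omega}. Proposition~\ref{prop:tel} applies without this conversion. \QEDB
\end{remark}

\subsection{Application: An Explicit Gain in Feedback Optimization}
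In the loop of \cite[Sec.~IV-B]{RP1}, the cost has an $L$-Lipschitz gradient, and the plant and optimizer errors satisfy
\[
|e_p^+|\leq q(W)+|u_p|,\qquad |e_o^+|\leq q(W)+L|u_o|.
\]
Here $W:=\max\{|e_p|,|e_o|\}$, while $q(s)=0$ for $s\leq1$ and $q(s)=3-3/s$ for $s\geq1$. For $s\geq1$ we have $s-q(s)\geq2\sqrt3-3>3/7$. So $q$ satisfies \eqref{eq:shift} with $\delta=3/7$ and $H=3$, which gives $N=8$. Proposition~\ref{prop:linear}, with $V=W$, $\psi=\operatorname{id}-q$, and $u=(u_p,u_o)$, yields
\[
W(k)\leq\max\{1,L\}\sum_{i=k-8}^{k-1}|u(i)|,\qquad k\geq8,
\]
for every initial condition.

\section{PROOFS}\label{sec:proofs}
Theorem~\ref{thm:lyap} uses only \eqref{eq:basic}, the fact that $h_\psi\in\mathcal N^M$, and Subsections B and C below.

\subsection{Proof of Lemma \ref{lem:shift}}
(a)$\Rightarrow$(b): If $h$ were positive on $(0,\infty)$, then $h^M$ would be too. So $h(\varepsilon)=0$ for some $\varepsilon>0$, and $h$ vanishes on $[0,\varepsilon]$. The rest is \eqref{eq:basic}.

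(b)$\Rightarrow$(c): Let $h$ vanish on $[0,\varepsilon]$, with $\varepsilon>0$. On $[\varepsilon,\infty)$, the function $s-h(s)$ is continuous, positive, and tends to infinity. Take its minimum as $\delta$, and take $H:=\sup h$.

(c)$\Rightarrow$(a): Since $p$ is nondecreasing, $h^k\leq p^k\leq[H-(k-1)\delta]_+$ for $k\geq1$. The last expression is zero at $k=N$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:tel}}
By \eqref{eq:basic}, the maximum in \eqref{eq:omega} is over a fixed compact set, so $\omega$ is continuous. By the assumptions on $h$ and $\Phi$, it is nondecreasing and $\omega(0)=0$.

Let $v_i:=V(x(i))$. For $0\leq j<M$, apply the nondecreasing map $h^j$ to \eqref{eq:step}, and use \eqref{eq:omega} with $t=h(v_i)$:
\begin{equation}\label{eq:increment}
h^j(v_{i+1})-h^{j+1}(v_i)\leq\omega(|u(i)|).
\end{equation}
Fix $k\geq0$, let $\ell:=[k-M]_+$, and sum \eqref{eq:increment} over $\ell\leq i<k$ with $j=k-1-i$. The left-hand sides telescope, so
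\[
v_k-h^{k-\ell}(v_\ell)\leq\sum_{i=\ell}^{k-1}\omega(|u(i)|).
\]
Here $h^{k-\ell}(v_\ell)=h^k(v_0)$, because either $\ell=0$ or both sides are zero. This proves \eqref{eq:main}.

The sum is at most $M\omega(U_k)$. The term $h^k(v_0)$ is at most $v_0$, and it vanishes for $k\geq M$. By \eqref{eq:bounds} and $a+b\leq\max\{2a,2b\}$, estimate \eqref{eq:iss} holds with
\begin{align*}
\beta(s,k)&:=\begin{cases}\alpha_1^{-1}(2\alpha_2(s)),&k<M,\\0,&k\geq M,\end{cases}\\
\gamma(r)&:=\alpha_1^{-1}\big(2M\omega(r)+r\big).
\end{align*}
These functions belong to $\mathcal{KL}_{\mathrm{FxT}}$ and $\mathcal K_\infty$, respectively. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lyap}}
Since $s-\min\{\psi(s),s\}=[s-\psi(s)]_+\leq h_\psi(s)$, inequality \eqref{eq:diss} gives \eqref{eq:step} with $h=h_\psi$ and $\Phi(t,r)=t+\rho(r)$. Apply Proposition~\ref{prop:tel}. \hfill$\blacksquare$

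\subsection{Proof of Proposition \ref{prop:linear}}
Since $h_\psi\leq p$, inequality \eqref{eq:step} also holds with $h=p\in\mathcal N^N$ and $\Phi(t,r)=t+\rho(r)$. Every iterate of $p$ is $1$-Lipschitz, so $\omega\leq\rho$, and \eqref{eq:main} gives \eqref{eq:linear}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:sg}}
The map $a_i:=\sigma_i^{-1}\circ h_{\psi_i}\circ\sigma_i$ is conjugate to $h_{\psi_i}$, so it lies in $\mathcal N^{M_i}$ and satisfies condition (b) of Lemma~\ref{lem:shift}. The continuous nondecreasing maps $b_{ij}$ satisfy (b) by Assumption~\ref{ass:gain}. Finite maxima preserve (b), so $F:=\max\{a_1,a_2,b_{12},b_{21}\}$ belongs to $\mathcal N^M$ for some $M$.

The function $W(x):=\max_i\sigma_i^{-1}(V_i(x_i))$ satisfies \eqref{eq:bounds} for $\mathcal A=\{0\}$, with $\alpha_1(s):=\min_i\sigma_i^{-1}(\underline\alpha_i(s/\sqrt2))$ and $\alpha_2(s):=\max_i\sigma_i^{-1}(\overline\alpha_i(s))$. Since $V_i(x_i)\leq\sigma_i(W(x))$ for $i=1,2$, inequality \eqref{eq:sub} yields
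\[
V_i(x_i^+)\leq\sigma_i\big(F(W(x))\big)+\chi_i(|u|).
\]
Thus $W$ satisfies \eqref{eq:step} with $h=F$ and
\[
\Phi(t,r):=\max_{i}\sigma_i^{-1}\big(\sigma_i(t)+\chi_i(r)\big).
\]
This map is continuous and nondecreasing in $r$, and $\Phi(t,0)=t$. Apply Proposition~\ref{prop:tel}. \hfill$\blacksquare$

\section{CONCLUSIONS}
Both main theorems of \cite{RP1} follow, under their original hypotheses, from summing the one-step inequality \eqref{eq:increment} over at most $M$ steps. The resulting estimate consists of the nominal comparison solution plus one term for each recent input. Replacing the comparison map by a saturated shift makes each of these terms equal to the input term of the dissipation inequality, at the cost of a possibly longer horizon.

\end{document}
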